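# A Short Proof of the Fritz John Condition in Generalized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the first-order necessary optimality condition of Rückmann and Shapiro for generalized semi-infinite problems. The hypotheses are theirs: continuously differentiable data, locally uniformly bounded index sets, and the Mangasarian–Fromovitz constraint qualification at the active indices. The proof maximizes a quadratic penalty function jointly over the index variable and a segment in the decision space. It uses no sensitivity theorem, implicit function theorem, nonsmooth calculus, or earlier multiplier rule. Without the constraint qualification, it gives the known condition with lower-level Fritz John multipliers.

**Key Words.** Generalized semi-infinite programming, Fritz John condition, quadratic penalty function, Mangasarian–Fromovitz constraint qualification.

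## 1. Introduction

This paper is concerned with the generalized semi-infinite problem

$$\min f(x),\qquad \text{s.t.}\quad x\in S:=\{x\in\mathbb R^n\mid g(x,y)\le 0\ \text{for all } y\in Y(x)\},\tag{1}$$

whose index set is

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ i=1,\dots,p,\ \ h_j(x,y)\le 0,\ j=p+1,\dots,q\}.$$

The data are continuously differentiable, and the sets $Y(x)$ are uniformly bounded near the point under study. Rückmann and Shapiro (Ref. 1, Theorem 3.1) proved a Fritz John condition for local minimizers of (1), assuming the Mangasarian–Fromovitz constraint qualification at every active index. Their argument is brief because it quotes an upper bound for the directional derivative of the optimal value function

$$v(x):=\sup_{y\in Y(x)}g(x,y).$$

That bound (Refs. 2 and 3) carries the difficulty. Its usual proof needs the stability of the system defining $Y(x)$ under perturbations of $x$, together with linear programming duality.

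Our aim is a short proof that needs no such result. The idea is to treat the step length as one more lower-level variable. If $x^0$ is feasible and $x^0+td$ is not, we maximize a penalized version of $g$ over $y$ and over the segment $[x^0,x^0+td]$ at the same time. The maximum cannot occur at the feasible end of the segment. At a maximizer, therefore, the derivative along $d$ is nonnegative, while the derivative in $y$ vanishes. In the limit, these two facts give the required inequality and the lower-level multipliers.

Section 2 states the assumptions and carries out this argument. Section 3 deduces the optimality condition. Section 4, which that proof does not use, recovers the upper bound as a consequence.

The results are known; the contribution is the proof. A condition requiring no constraint qualification is due to Jongen, Rückmann, and Stein (Ref. 4). The closest earlier work is that of Stein (Ref. 5), who gave a short proof of their theorem within a general framework for degenerate index sets; see also the tutorial in Ref. 6. For index sets given by inequalities only, one can also work with the function $\max_y\min\{g,-h_1,\dots,-h_q\}$ (cf. Ref. 7). This calls for a differentiation rule for max-min functions. It also does not cover equalities directly, since splitting an equality into two inequalities makes the resulting condition vacuous. The proof below differentiates only smooth functions and treats both kinds of constraints together.

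Several ingredients are borrowed. Obtaining multipliers as normalized limits from a quadratic penalty is McShane's method for finite problems (Ref. 8). Letting a parameter vary in order to obtain information on multipliers is familiar from the study of value functions (Ref. 9). Lower-level constraints have been penalized before, in generalized semi-infinite and related minimax problems (Refs. 10–12). The concluding separation step is the standard one, used also in Ref. 1.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{conv}$ denotes the convex hull, and $[a,b]$ is the segment joining $a$ and $b$. Partial gradients are written $\nabla_x$ and $\nabla_y$, and $\sup\emptyset=-\infty$.

## 2. Basic Results

We fix a point $x^0\in S$ and make the two assumptions of Ref. 1.

**Assumption A1.** The real-valued functions $f,g,h_1,\dots,h_q$ are of class $C^1$.

**Assumption A2.** Some bounded set $T\subset\mathbb R^k$ contains $Y(x)$ for every $x$ in a neighborhood $N$ of $x^0$.

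### 2.1. Lower-Level Multipliers

The active indices form the compact set

$$Y_0:=\{y\in Y(x^0)\mid g(x^0,y)=0\}.$$

For $\beta=(\beta_0,\dots,\beta_q)\in\mathbb R^{1+q}$ and $\alpha\in\mathbb R^q$, put

$$\mathcal L(x,y,\beta):=\beta_0\,g(x,y)-\sum_{i=1}^q\beta_i h_i(x,y),\qquad L(x,y,\alpha):=\mathcal L(x,y,(1,\alpha)).$$

Let $K$ be the set of pairs $(y,\beta)$ with $y\in Y_0$, $\|\beta\|=1$, and

$$\nabla_y\mathcal L(x^0,y,\beta)=0,\qquad \beta_0\ge0,\qquad \beta_j\ge 0,\quad \beta_jh_j(x^0,y)=0,\quad j=p+1,\dots,q.\tag{2}$$

This set is closed and bounded, hence compact. For $y\in Y_0$, the set of Lagrange multiplier vectors is

$$A(x^0,y):=\{\alpha\in\mathbb R^q\mid \beta=(1,\alpha)\ \text{satisfies (2)}\}.$$

### 2.2. Constraint Qualification

The Mangasarian–Fromovitz constraint qualification (MFCQ) at $y\in Y(x^0)$ consists of two requirements:

(i) The gradients $\nabla_yh_i(x^0,y)$, $i\le p$, are linearly independent.

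(ii) Some $w\in\mathbb R^k$ is orthogonal to these gradients and satisfies $w^T\nabla_yh_j(x^0,y)<0$ for every $j>p$ with $h_j(x^0,y)=0$.

We need only the following consequence:

$$(y,\beta)\in K\ \text{ and (MFCQ) at } y\quad\Longrightarrow\quad \beta_0>0.\tag{3}$$

Indeed, if $\beta_0=0$, then $\sum_{i=1}^q\beta_i\nabla_yh_i(x^0,y)=0$. Multiplying by $w$ and using (2), we get $\beta_j=0$ for all $j>p$. Linear independence then gives $\beta=0$, contrary to $\|\beta\|=1$.

### 2.3. Directions Leaving the Feasible Set

**Proposition 2.1.** Let (A1) and (A2) hold at $x^0\in S$. Suppose that $x^0+t_\nu d\notin S$ for some $d\in\mathbb R^n$ and some sequence $t_\nu\to0^+$. Then there is a pair $(y,\beta)\in K$ with

$$d^T\nabla_x\mathcal L(x^0,y,\beta)\ge0.$$

**Proof.** We may assume that all the points $x^0+t_\nu d$ lie in $N$. Take a closed ball $B$ containing $T$ in its interior, and set

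$$r_i:=h_i\quad(i\le p),\qquad r_j:=\max\{h_j,0\}\quad(j>p),\qquad P:=\tfrac12\sum_{i=1}^q r_i^2.$$

The function $P$ is $C^1$, with $\nabla P=\sum_i r_i\nabla h_i$, and $P(x,y)=0$ exactly when $y\in Y(x)$.

Fix $\nu$. Since $x^0+t_\nu d\notin S$, there is a point $z\in Y(x^0+t_\nu d)\subset B$ with $\epsilon:=g(x^0+t_\nu d,z)>0$. Since $x^0\in S$, the function $P(x^0,\cdot)$ is positive on the compact set $\{y\in B\mid g(x^0,y)\ge\epsilon\}$. We can therefore choose $\rho_\nu\ge\nu$ so large that

$$F_\nu:=g-\rho_\nu P\quad\text{satisfies}\quad F_\nu(x^0,y)<\epsilon\quad\text{for all } y\in B.$$

Let $(x^\nu,y^\nu)$ maximize $F_\nu$ over $[x^0,x^0+t_\nu d]\times B$. The maximum is at least $F_\nu(x^0+t_\nu d,z)=\epsilon$. Thus it is positive, and $x^\nu\ne x^0$. In particular, a small step from $x^\nu$ in the direction $-d$ stays in the segment. These facts give

$$0\le\rho_\nu P(x^\nu,y^\nu)<g(x^\nu,y^\nu),\qquad d^T\nabla_xF_\nu(x^\nu,y^\nu)\ge0.\tag{4}$$

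Put $\alpha^\nu:=\rho_\nu r(x^\nu,y^\nu)$. At $(x^\nu,y^\nu)$, the function $F_\nu$ has the same gradient as $L(\cdot,\cdot,\alpha^\nu)$.

Now let $\nu\to\infty$. We have $x^\nu\to x^0$ and, along a subsequence,

$$y^\nu\to y,\qquad (1,\alpha^\nu)/\|(1,\alpha^\nu)\|\to\beta,\qquad \|\beta\|=1.$$

Because $\rho_\nu\to\infty$, the first part of (4) gives $P(x^0,y)=0$ and $g(x^0,y)\ge0$. As $x^0$ is feasible, $y\in Y_0\subset\operatorname{int}B$. Hence, for large $\nu$, the point $y^\nu$ is interior to $B$, and $\nabla_yF_\nu(x^\nu,y^\nu)=0$. Divide this equation and the second part of (4) by $\|(1,\alpha^\nu)\|$ and pass to the limit:

$$\nabla_y\mathcal L(x^0,y,\beta)=0,\qquad d^T\nabla_x\mathcal L(x^0,y,\beta)\ge0.$$

By construction, $\beta_0\ge0$ and $\beta_j\ge0$ for $j>p$. Finally, if $j>p$ and $h_j(x^0,y)<0$, then $\alpha_j^\nu=0$ for large $\nu$, so $\beta_j=0$. Thus $(y,\beta)\in K$. □

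## 3. Necessary First-Order Optimality Condition

Part (ii) of the next theorem is Theorem 3.1 of Ref. 1. Part (i) is the condition of Ref. 4 for problem (1).

**Theorem 3.1.** Let $x^0$ be a local minimizer of (1), and let (A1) and (A2) hold.

(i) There exist pairs $(y^l,\beta^l)\in K$, $l=1,\dots,m$, and numbers $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that

$$\lambda_0\nabla f(x^0)+\sum_{l=1}^m\lambda_l\nabla_x\mathcal L(x^0,y^l,\beta^l)=0.\tag{5}$$

(ii) If, in addition, (MFCQ) holds at every point of $Y_0$, there exist $y^l\in Y_0$ and $\alpha^l\in A(x^0,y^l)$, $l=1,\dots,m$, and numbers $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that

$$\lambda_0\nabla f(x^0)+\sum_{l=1}^m\lambda_l\nabla_xL(x^0,y^l,\alpha^l)=0.\tag{6}$$

**Proof.** The set

$$\Omega:=\operatorname{conv}\bigl(\{\nabla f(x^0)\}\cup\{\nabla_x\mathcal L(x^0,y,\beta)\mid(y,\beta)\in K\}\bigr)$$

is compact, being the convex hull of a compact subset of $\mathbb R^n$. Suppose that $0\notin\Omega$, and let $-d$ be the point of $\Omega$ nearest to the origin. Then

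$$d^T\xi\le-\|d\|^2<0\qquad\text{for all }\xi\in\Omega.$$

In particular, $f(x^0+td)<f(x^0)$ for all small $t>0$, so these points $x^0+td$ are infeasible. Proposition 2.1 now supplies a vector $\xi\in\Omega$ with $d^T\xi\ge0$, a contradiction. Hence $0\in\Omega$, which proves (i).

In case (ii), each $\beta_0^l$ is positive by (3). Put $\alpha^l:=(\beta^l_1,\dots,\beta^l_q)/\beta^l_0$, and replace $\lambda_l$ by $\lambda_l\beta_0^l$ for $l\ge1$. Then $\alpha^l\in A(x^0,y^l)$, and (5) becomes (6). □

The theorem allows $m=0$, and so covers the case $Y_0=\emptyset$, in which it says that $\nabla f(x^0)=0$. Under the standing assumption $v(x^0)=0$ of Ref. 1, the set $K$ is nonempty by Proposition 4.1 below. One can then always arrange $m\ge1$ by adding a term of weight zero.

The constraint qualification was used only to rescale the multipliers. The next example shows that it cannot simply be dropped from (ii).

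**Example 3.1.** Take $n=k=1$, $f(x)=x$, $g(x,y)=y$, and $Y(x)=\{y\mid y^2+x\le0\}$. Then $S=\{x\mid x\ge0\}$, the minimizer is $x^0=0$, and $Y_0=\{0\}$. The set $A(0,0)$ is empty and $\nabla f(0)=1$, so (6) fails. However, $K$ contains the pair $y=0$, $\beta=(0,1)$, for which $\nabla_x\mathcal L=-1$. Thus (5) holds with $\lambda_0=\lambda_1=1$.

## 4. Upper Bound for the Directional Derivative

The estimate quoted in Ref. 1 follows from Proposition 2.1 by adding one variable. When $v(x^0)=0$, write

$$v'_+(x^0,d):=\limsup_{t\to0^+}v(x^0+td)/t.$$

**Proposition 4.1.** Let (A1) and (A2) hold, and let $v(x^0)=0$. Then $K\ne\emptyset$. If, moreover, (MFCQ) holds at every point of $Y_0$, then for all $d\in\mathbb R^n$,

$$v'_+(x^0,d)\le\sup_{y\in Y_0}\ \sup_{\alpha\in A(x^0,y)}d^T\nabla_xL(x^0,y,\alpha).\tag{7}$$

**Proof.** Let $c$ be a real number with $c<v'_+(x^0,d)$; if there is none, (7) is trivial. Then $v(x^0+t_\nu d)>ct_\nu$ for some sequence $t_\nu\to0^+$.

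Consider the decision variable $(x,s)\in\mathbb R^{n+1}$, with constraint function $g(x,y)-cs$ and index set $Y(x)$. The point $(x^0,0)$ is feasible and has the same set $K$ as before, while the points $(x^0,0)+t_\nu(d,1)$ are infeasible. Proposition 2.1 gives a pair $(y,\beta)\in K$ with

$$d^T\nabla_x\mathcal L(x^0,y,\beta)\ge c\beta_0.$$

The choice $d=0$, $c=-1$ shows that $K\neq\emptyset$. Under (MFCQ), we may divide by $\beta_0>0$, so the right-hand side of (7) is at least $c$. Since $c<v'_+(x^0,d)$ was arbitrary, (7) follows. □
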